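\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hy}{\hat y}
\newcommand{\inprod}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{\bf Lifted Doubly Nonnegative Relaxations: A Polynomial-Time Approximation Scheme for Quadratic Assignment with One Random Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solver SDPNAL$+$ of Yang, Sun and Toh made it possible to compute the doubly nonnegative relaxation of the quadratic assignment problem (QAP) accurately. We study how close this relaxation and its lifts come to the QAP itself. Let one of the two $n\times n$ data matrices have bounded, independent and identically distributed entries. We prove that, with high probability and simultaneously for \emph{every} second matrix $B$, the relaxation of level $k$ has a gap of at most $O((\log k/k)^{1/4})\,n\norm{B}_F$, and we give a rounding method that attains this bound. For bounded $B$, which may be chosen adversarially after the random matrix is revealed, an additive error of $\varepsilon n^2$ can thus be achieved and certified in polynomial time. The general scheme of Arora, Frieze and Kaplan takes time $n^{O(\varepsilon^{-2}\log n)}$. It follows that the edit distance from almost every graph to every other graph has an additive polynomial-time approximation scheme. It also follows that dense random graphs with any fixed positive correlation can be approximately matched after a small constant fraction of the vertex pairs has been corrupted. Conversely, we show that the level must grow as a power of $1/\varepsilon$, and that without the semidefinite constraints the gap does not tend to zero as the level increases.
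\end{abstract}

\section{Introduction}

Let $\cS^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product, and let $\Pi$ be the set of $n\times n$ permutation matrices. We write $\norm{\cdot}_F$ for the Frobenius norm and $\norm{\cdot}$ for the spectral or Euclidean norm. Put $[n]=\{1,\dots,n\}$. An element $(i,l)\in[n]^2$ is an \emph{assignment} of row $i$ to column $l$. A subset of $[n]^2$ is a \emph{matching} if its elements have distinct first coordinates and distinct second coordinates. The letter $C$ denotes absolute constants that may change from line to line, and $n$ is always larger than a suitable absolute constant.

Given $A,B\in\cS^n$, where $A$ has zero diagonal, consider the quadratic assignment problem
\[
 ({\rm QAP})\qquad v^*(A,B)=\min\big\{\inprod{X^TAX}{B}\mid X\in\Pi\big\}.
\]
For $0\le k\le n-2$, introduce a variable $y_S$ in place of the product $\prod_{(i,l)\in S}X_{il}$ for every $S\subseteq[n]^2$ with $|S|\le k+2$. We abbreviate $y_{\{u\}}$ and $y_{\{u,v\}}$ to $y_u$ and $y_{u,v}$. Let $\cF_k$ be the set of all $y$ such that
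\begin{align}
 &y_\emptyset=1,\qquad y\ge0,\qquad y_S=0\ \text{ unless $S$ is a matching},\label{R1}\\
 &\sum_{m}y_{S\cup\{(i,m)\}}=y_S=\sum_{j}y_{S\cup\{(j,l)\}}\qquad \forall\, i,l\in[n],\ |S|\le k+1,\label{R2}\\
 &Y^S:=\big(y_{S\cup\{u,v\}}\big)_{u,v\in[n]^2}\succeq0\qquad\forall\,|S|\le k.\label{R3}
\end{align}
The \emph{doubly nonnegative relaxation of level $k$} is
\[
 ({\rm P}_k)\qquad v_k(A,B)=\min\big\{\inprod{\cT_yA}{B}\mid y\in\cF_k\big\},\qquad
 (\cT_yA)_{lm}:=\sum_{i,j}A_{ij}\,y_{(i,l),(j,m)} .
\]
This is a semidefinite program with nonnegative constraints, and it has $n^{O(k)}$ blocks of order $n^2$. Clearly $v_0\le v_1\le\dots\le v^*$. Dropping \eqref{R3} gives the linear reformulation--linearization (RLT) bound \cite{SA,AGHH}, which we denote by $v_k^{\rm LP}$.

Level $0$ is the relaxation of Povh and Rendl \cite{PR}, in the form that goes back to \cite{ZKRW}. Yang, Sun and Toh \cite{YST} solved it to an accuracy of $10^{-6}$ on 95 library instances with SDPNAL$+$, and it is now used within exact QAP solvers \cite{QUADS}. Once such bounds can be computed, one wants to know how good they are and what the costly constraint \eqref{R3} contributes. We address both questions under the following assumption, which says nothing about $B$.

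\begin{assump}\label{as}
The matrix $A\in\cS^n$ has zero diagonal, and its entries $A_{ij}$, $i<j$, are independent random variables with values in $[-1,1]$.
\end{assump}

For arbitrary bounded data, Arora, Frieze and Kaplan \cite{AFK} approximate $v^*$ within $\varepsilon n^2$ in time $n^{O(\varepsilon^{-2}\log n)}$. Yoshida and Zhou \cite{YZ} obtain quasi-polynomial schemes from the linear hierarchy. Polynomial time is known for structured data, such as matrices of bounded VC dimension \cite{DGNN}, but a dense random matrix has no such structure. If $A$ and $B$ are independent random matrices, all permutations have nearly the same cost \cite{BF}. This fact does not supply a lower bound that can be verified on a given instance, and it fails when $B$ depends on $A$. Sufficient conditions for the exactness of semidefinite relaxations are given in \cite{Ling,CS}. When $B$ is a permuted copy of $A$ with random noise, Ding and Li \cite{DL} recover the permutation in polynomial time at any fixed positive correlation; see also \cite{MWXY}. In the Gaussian model, Li \cite{Li} allows in addition an adversarial perturbation of a principal submatrix whose order is a vanishing fraction of $n$.

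Our main result, Theorem \ref{thm-main}, removes every assumption on how $B$ is generated. For identically distributed entries it states that, with probability at least $1-e^{-\sqrt n}$,
\begin{equation}\label{eq-intro}
 0\le v^*(A,B)-v_{4k}(A,B)\le C\Big(\frac{\log k}{k}\Big)^{1/4}n\norm{B}_F
 \qquad\forall\,B\in\cS^n,\ \ 2\le k\le n^{1/3}.
\end{equation}
The level needed for a given accuracy is therefore independent of $n$. To our knowledge, no polynomial-time approximation scheme was known in this setting.

The logarithm in the linear hierarchy comes from conditioning on assignments until a potential, the entropy, has been used up, and this potential can be as large as $\log n$. We use the collision probability $n^{-1}\sum_u y_u^2$ instead. It is at most $1$, but it only controls assignments of large weight. To show that the others are negligible, we compose two independent copies of a feasible point. This eliminates $B$ and produces a relaxed matching of $A$ with itself, which \eqref{R3} prevents from correlating with $A$ away from its fixed points.

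Several ingredients come from earlier work. Rounding by conditioning is due to \cite{BRS,RT}, and two independent copies of a relaxed solution are used for unique games in \cite{BBKSS}. Improving a spectral bound by first fixing a few vertices is the idea of \cite{AKS}, and it was applied to lifted relaxations of random graphs in \cite{FK}. Our last rounding step is a variant of the procedure in \cite{AFK}.

Section \ref{sec-est} proves a random matrix estimate and applies it to assignments of small weight. Section \ref{sec-main} gives the rounding method and the main theorem. Section \ref{sec-app} contains applications and two lower bounds for independent random $A$ and $B$. For every fixed $k$, the gap of $({\rm P}_k)$ is at least $cn^2/(k+2)^3$, and that of the RLT bound is at least $cn^2$, with $c>0$ independent of $k$. In particular, the relaxation solved in \cite{YST} has a gap of exact order $n^2$ on such instances, and the decay in \eqref{eq-intro} is due to the semidefinite constraints. We do not determine the optimal exponent of $k$, and we make no claim that the higher levels are practical.

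\section{Estimates for Assignments of Small Weight}\label{sec-est}

We begin with some consequences of \eqref{R1} and \eqref{R2}. Let $y\in\cF_k$. The matrix $P_y=(y_{(i,l)})_{i,l}$ is doubly stochastic, so $\norm{P_y}\le1$. The numbers $y_{(i,l),(j,m)}$ sum to one over $(i,j)$ and also over $(l,m)$. Jensen's inequality then gives the first of the bounds
\begin{equation}\label{eq-contr}
 \norm{\cT_yM}_F\le\norm{M}_F,\qquad \norm{P_y^TMP_y}_F\le\norm{M}_F\qquad\forall\,M\in\cS^n .
\end{equation}
By discarding coordinates we regard $y$ as a point of every lower level. If $|S|\le t\le k$ and $y_S>0$, then $y[S]_Q:=y_{S\cup Q}/y_S$ defines the \emph{conditioned} point $y[S]\in\cF_{k-t}$.

In this section and the next, $k$ is an integer with $2\le k\le n^{1/3}$, and $\delta_k:=\sqrt{\log k/k}$.

\subsection{A Restricted Kronecker Product}

Let $Z\in\cS^n$ have zero diagonal and entries in $[-1,1]$. For pairs $p=(i,i')$ and $q=(j,j')$ in $[n]^2$, put
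\[
 W(p,q)=Z_{ij}Z_{i'j'},
\]
so that $W=Z\otimes Z$. For a matching $T\subseteq[n]^2$ with $|T|\le k$, let $V(T)\subseteq[n]$ be the set of indices that occur in either coordinate of an element of $T$, and let
\[
 \Gamma(T)=\Big\{p\in[n]^2\ \Big|\ \Big|\sum_{q\in T}W(p,q)\Big|>4k\delta_k\Big\}.
\]
For two such matchings $T,T'$, define the matrix $\Omega_{T,T'}$ as follows. Its $(p,q)$ entry equals $W(p,q)$ if $p\in\Gamma(T)$, $q\in\Gamma(T')$, the two coordinates of $p$ are different, and no coordinate of $p$ or $q$ lies in $V(T)\cup V(T')$. All other entries are zero. We call $Z$ \emph{$k$-admissible} if
\begin{equation}\label{eq-adm}
 \norm{Z}\le C_0\sqrt n,\qquad \norm{\Omega_{T,T'}}\le C_0\,n\,\delta_k\quad\text{for all matchings with } |T|,|T'|\le k,
\end{equation}
where $C_0$ is the absolute constant provided by the next lemma.

\begin{lem}\label{lem-adm}
There is an absolute constant $C_0$ with the following property. If $Z$ satisfies Assumption \ref{as} and $\E Z=0$, then with probability at least $1-e^{-\sqrt n}$ it is $k$-admissible for all $2\le k\le n^{1/3}$.
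\end{lem}

\begin{proof}
\emph{Submatrices.} Let $\beta_s(Z)$ be the largest spectral norm of an $s\times s$ submatrix of $Z$. For unit vectors $a,b$, Hoeffding's inequality gives $\Prob(a^TZb>t)\le e^{-t^2/4}$. Take a $1/4$-net with at most $9^s$ points in the unit sphere of each $s$-dimensional coordinate subspace. A union bound yields
\[
 \Prob(\beta_s(Z)>t)\le(9en/s)^{2s}e^{-t^2/16},
\]
and integration yields
\begin{equation}\label{eq-beta}
 \big(\E\,\beta_s(Z)^{2s}\big)^{1/(2s)}\le C\sqrt{s\log(en/s)} .
\end{equation}
The case $s=n$ shows that $\norm Z\le C\sqrt n$ with probability at least $1-e^{-n}$. From now on, fix $k$ and let $s=\lceil n/k\rceil\ge n^{2/3}$.

\emph{The sets $\Gamma(T)$ are sparse.} Fix $T$ and $i$, and condition on the entries of $Z$ with both indices in $V(T)\cup\{i\}$. The sums $\sum_{(j,j')\in T}Z_{ij}Z_{i'j'}$, for $i'\notin V(T)\cup\{i\}$, are then independent. Since the indices $j'$ are distinct, each is a sum of at most $k$ independent centered terms in $[-1,1]$. It exceeds $4k\delta_k$ in absolute value with probability at most $2k^{-8}$. The probability that $s$ or more of the sums do so is at most $\binom ns(2k^{-8})^s\le(2ek^{-7})^s\le e^{-s}$. Counting also $i'=i$, we conclude that with probability at least $1-ne^{-s}$,
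\begin{equation}\label{eq-sparse}
 \big|\{i'\notin V(T)\mid(i,i')\in\Gamma(T)\}\big|\le s\qquad\forall\,i\in[n].
\end{equation}

\emph{Decoupling.} Fix $T,T'$, put $R=V(T)\cup V(T')$, and condition on all entries of $Z$ with an index in $R$. This determines $\Gamma(T)$ and $\Gamma(T')$. Suppose that both satisfy \eqref{eq-sparse}. Let $U$ and $U'$ be the coordinate projections onto the pairs $p$ and $q$, respectively, that are allowed in the definition of $\Omega_{T,T'}$. Grouping pairs by their first coordinate, we have $U=\bigoplus_iU_i$ and $U'=\bigoplus_jU_j'$, where the $U_i$ and $U_j'$ are coordinate projections of rank at most $s$.

Let $f,g$ range over the two-element subsets of $[n]\setminus R$. For $f=\{i,j\}$ put $Z_f=Z_{ij}$ and $E_f=e_ie_j^T+e_je_i^T$. Then
\[
 \Omega_{T,T'}=\sum_{f,g}Z_fZ_g\,M_{fg},\qquad M_{fg}:=U(E_f\otimes E_g)U' ,
\]
and the $Z_f$ are independent of the conditioning. A term with $f=g$ contributes to the entry $((i,i'),(j,j'))$ only if $\{i,j\}=\{i',j'\}$. As $U$ requires $i\ne i'$, this forces $(j,j')=(i',i)$. The sum of these terms thus has at most one nonzero entry in each row and column, and its norm is at most $1$.

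Let $\Omega_1$ be the sum of the terms with $f\ne g$. We use the usual decoupling argument \cite[Section 6.1]{Ver}. If $\mathcal I$ is a uniformly random set of indices $f$, then $\Omega_1=4\,\E_{\mathcal I}\sum_{f\in\mathcal I,\,g\notin\mathcal I}Z_fZ_gM_{fg}$. Let $Z'$ be an independent copy of $Z$. For fixed $\mathcal I$, replacing $Z_g$ by $Z_g'$ does not change the law of the inner sum, and it turns that sum into a conditional expectation of $\sum_{f,g}Z_fZ'_gM_{fg}$. Moreover, $Z_f=\E(\sigma_f\mid Z_f)$ for a sign $\sigma_f$ with $\Prob(\sigma_f=1\mid Z_f)=(1+Z_f)/2$, and this sign is unbiased. By Jensen's inequality,
\[
 \E\norm{\Omega_1}^{2s}\le4^{2s}\,\E\norm{G}^{2s},\qquad G:=U(\Sigma\otimes Z')U',
\]
where $\Sigma$ is a symmetric matrix of independent unbiased signs with zero diagonal, independent of $Z'$.

\emph{Moments.} We compare moments in the manner of \cite{BvH}. The $(i,j)$ block of $G$ is $\Sigma_{ij}U_iZ'U_j'$, and $\norm{U_iZ'U_j'}\le\beta_s(Z')$. Expand $\tr(GG^T)^s$ over block indices. Each product of entries of $\Sigma$ has nonnegative expectation, and the trace that multiplies it is at most $n\beta_s(Z')^{2s}$ in absolute value. Hence
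\[
 \E_\Sigma\norm G^{2s}\le n\,\beta_s(Z')^{2s}\,\E\tr\Sigma^{2s}\le n^2\beta_s(Z')^{2s}\,\E\norm\Sigma^{2s}.
\]
Apply \eqref{eq-beta} to $Z'$, and to $\Sigma$ with $n$ in place of $s$. Since $n^{1/s}\le2$, we get
\[
 \big(\E\norm{\Omega_1}^{2s}\big)^{1/(2s)}\le C\sqrt{s\log(en/s)}\,\sqrt n\le Cn\delta_k .
\]
By Markov's inequality, $\norm{\Omega_{T,T'}}\le1+eCn\delta_k$ outside an event of conditional probability $e^{-2s}$.

There are $\exp(O(n^{1/3}\log n))$ choices of $(k,T,T')$, and $s\ge n^{2/3}$. A union bound completes the proof.
\end{proof}

\subsection{Two Copies of a Feasible Point}

A feasible point only describes a few assignments at a time. We therefore need a sampling inequality for short exchangeable sequences.

\begin{lem}\label{lem-samp}
Let $z_0,z_1,\dots,z_{2k}$ be exchangeable, let $F$ be a function of two arguments with $|F|\le1$, and let $\phi$ be a function of $z_0,\dots,z_k$ with $|\phi|\le1$. Suppose that $\phi=0$ whenever $|\sum_{t=1}^kF(z_0,z_t)|>4k\delta_k$. Then
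\[
 \big|\E\,\phi\,F(z_0,z_{k+1})\big|\le4\delta_k+2/\sqrt k .
\]
\end{lem}

\begin{proof}
Put $d_t=F(z_0,z_{k+t})-F(z_0,z_t)$. By exchangeability,
\[
 \E\,\phi\,F(z_0,z_{k+1})=\E\Big[\phi\cdot\frac1k\sum_{t=1}^kF(z_0,z_t)\Big]+\E\Big[\phi\cdot\frac1k\sum_{t=1}^kd_t\Big].
\]
The first term is at most $4\delta_k$ in absolute value. Swapping $z_t$ and $z_{k+t}$ shows that $\E\,d_td_r=0$ for $r\ne t$. As $|d_t|\le2$, the second term is at most $2/\sqrt k$ in absolute value.
\end{proof}

For a set $\Lambda\subseteq[n]^2$ of assignments, define
\[
 (\cT_y^\Lambda Z)_{lm}=\sum_{i:\,(i,l)\in\Lambda}\ \sum_jZ_{ij}\,y_{(i,l),(j,m)} .
\]
The next estimate is deterministic, so $y$ and $\Lambda$ may depend on $Z$ in any way. It is the only step in the proof of the main theorem that uses \eqref{R3}.

\begin{prop}\label{prop-light}
Suppose that $Z$ is $k$-admissible. Then for all $y\in\cF_{3k}$ and $\Lambda\subseteq[n]^2$,
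\[
 \frac1{n^2}\norm{\cT_y^\Lambda Z}_F^2\le\frac1n\sum_{u\in\Lambda}y_u^2+C\delta_k .
\]
\end{prop}

\begin{proof}
We define random triples $z_t=(i_t,i_t',l_t)$, $t=1,\dots,3k+1$, with distinct $l_t$. The first $t$ triples take given values with probability
\begin{equation}\label{eq-law}
 \frac{y_S\,y_{S'}}{n(n-1)\cdots(n-t+1)},\qquad S=\{(i_r,l_r)\}_{r\le t},\quad S'=\{(i'_r,l_r)\}_{r\le t}.
\end{equation}
By \eqref{R1} and \eqref{R2}, these are consistent probability laws. The sequence is exchangeable, and the pairs $p_t=(i_t,i_t')$ are distinct and form a matching. Write $z=(p,l)$ for $z_{2k+1}$ and $z'=(q,m)$ for $z_{2k+2}$, with $p=(i,i')$ and $q=(j,j')$.

The matrix $\cT_y^\Lambda Z$ has zero diagonal. Expanding the squares of its other entries gives
\[
 \frac{\norm{\cT_y^\Lambda Z}_F^2}{n(n-1)}=\E\big[\one_\Lambda(i,l)\,\one_\Lambda(i',l)\,W(p,q)\big].
\]
The event $i=i'$ contributes at most $n^{-1}\sum_{u\in\Lambda}y_u^2$. Let $\chi(z)$ be the indicator that $(i,l)\in\Lambda$, $(i',l)\in\Lambda$ and $i\ne i'$. It remains to show that $|\E\,\chi(z)W(p,q)|\le C\delta_k$.

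Let $T=\{p_1,\dots,p_k\}$ and $\psi(z)=\chi(z)\one_{\Gamma(T)}(p)$. Apply Lemma \ref{lem-samp} with $z$ in the role of $z_0$, the sample $z_1,\dots,z_k$, the kernel $W$, and $\phi=\chi(z)-\psi(z)$. This gives
\begin{equation}\label{eq-s1}
 \big|\E\,\chi(z)W(p,q)-\E\,\psi(z)W(p,q)\big|\le C\delta_k .
\end{equation}
Now condition on $z_1,\dots,z_k$. The function $\psi$ is then fixed, and the other $2k+1$ triples are exchangeable. Let $T'=\{p_t\mid k<t\le2k,\ \psi(z_t)=1\}$. Apply Lemma \ref{lem-samp} with $z'$ in the role of $z_0$, the sample $z_{k+1},\dots,z_{2k}$, the kernel $F(z',z)=\psi(z)W(q,p)$, and $\phi=1-\one_{\Gamma(T')}(q)$. As $W$ is symmetric, we obtain
\begin{equation}\label{eq-s2}
 \big|\E\,\psi(z)W(p,q)-\E\,\psi(z)\one_{\Gamma(T')}(q)W(p,q)\big|\le C\delta_k .
\end{equation}

Finally, condition on $z_1,\dots,z_{2k}$. Let $S,S'$ be as in \eqref{eq-law} with $t=2k$, and put $n'=n-2k$ and $\Omega=\Omega_{T,T'}$. By \eqref{R2}, each of $i,i',j,j'$ is uniform on a set of $n'$ rows. The probability that one of them lies in $V(T)\cup V(T')$ is thus at most $16k/n'\le C\delta_k$. Up to this error, the last expectation in \eqref{eq-s2} equals $\E\,\chi(z)\Omega(p,q)$.

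By \eqref{R3}, there are vectors $x_u$ and $x_u'$ with Gram matrices $Y^S/y_S$ and $Y^{S'}/y_{S'}$. For $p=(i,i')$ and each of the $n'$ unused columns $l$, put $g_{p,l}=x_{(i,l)}\otimes x'_{(i',l)}$. For $l\ne m$, the conditional probability that $z=(p,l)$ and $z'=(q,m)$ is $\inprod{g_{p,l}}{g_{q,m}}/(n'(n'-1))$. For $l=m$, the inner product vanishes unless $p=q$, and $\Omega(p,p)=0$. The conditional expectation of $\chi(z)\Omega(p,q)$ is therefore
\[
 \frac1{n'(n'-1)}\sum_{p,q}\Omega(p,q)\inprod{\xi_p}{\zeta_q},\qquad
 \xi_p=\sum_l\chi(p,l)\,g_{p,l},\quad\zeta_q=\sum_mg_{q,m}.
\]
For fixed $p$, the vectors $g_{p,l}$ are mutually orthogonal by \eqref{R1}. Hence
\[
 \sum_p\norm{\xi_p}^2\le\sum_p\norm{\zeta_p}^2=\sum_l\Big(\sum_iy[S]_{(i,l)}\Big)\Big(\sum_{i'}y[S']_{(i',l)}\Big)=n'.
\]
So the conditional expectation is at most $\norm\Omega/(n'-1)\le C\delta_k$ in absolute value, by \eqref{eq-adm}. Together with \eqref{eq-s1} and \eqref{eq-s2}, this proves the proposition.
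\end{proof}

\section{A Conditioning and Rounding Method}\label{sec-main}

We first pass from a doubly stochastic matrix to a permutation, by merging matchings along short cycles as in \cite{AFK}.

\begin{lem}\label{lem-round}
Given a doubly stochastic matrix $P$, one can sample in polynomial time a matrix $X\in\Pi$ such that $\norm{\E X^TAX-P^TAP}_F\le Cn^{7/8}$ for every $A\in\cS^n$ with entries in $[-1,1]$.
\end{lem}

\begin{proof}
Let $N=\lceil n^{1/8}\rceil$. Use a Birkhoff decomposition to draw $N$ independent permutation matrices with mean $P$, and let $X$ be their average. The cross terms have expectation $P^TAP$, so $\norm{\E X^TAX-P^TAP}_F\le2n/N$. We now reduce the number of permutations in the convex combination $X$ one at a time.

Take two of them, $\pi$ and $\pi'$, viewed as maps from rows to columns, with weights $\lambda$ and $\lambda'$. Let $\ell=\lceil\sqrt n\rceil$. Cut each cycle of $\pi^{-1}\pi'$ of length $L>\ell$ into $\lceil L/\ell\rceil$ arcs of length at most $\ell$. Close each arc into a cycle by changing $\pi'$ at its last row. This changes $X$ in a set $J$ of at most $2\sqrt n$ rows. Only the entries of $A$ with an index in $J$ contribute to the change in $X^TAX$, and doubly stochastic matrices have norm one. The change thus has Frobenius norm at most $2\sqrt{2|J|n}\le4n^{3/4}$.

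The rows are now partitioned into blocks of size at most $\ell$, on each of which $\pi$ and $\pi'$ have the same image. Independently on each block, choose $\pi$ with probability $\lambda/(\lambda+\lambda')$ and $\pi'$ otherwise. Replace $\pi$ and $\pi'$ by the resulting permutation, with weight $\lambda+\lambda'$. This preserves $X$ in expectation, and rows in different blocks are independent. Only the entries of $A$ inside the blocks contribute to the expected change in $X^TAX$, which therefore has norm at most $2\sqrt{n\ell}$.

After $N-1$ merges we have $X\in\Pi$, and the total error is at most $2n/N+CNn^{3/4}$.
\end{proof}

The full method uses only the feasible point $y$, and not the data $A$ and $B$.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm CR: A Conditioning and Rounding Algorithm (CR$(y,k)$).}\\[4pt]
The input is a point $y\in\cF_{4k}$.
\begin{description}
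\item[Step 1.] Draw $t$ uniformly from $\{0,\dots,k-1\}$ and set $S_0=\emptyset$. For $r=0,\dots,t-1$, draw $v\in[n]^2$ with probability $y[S_r]_v/n$ and set $S_{r+1}=S_r\cup\{v\}$. Let $\hy=y[S_t]\in\cF_{3k}$.
\item[Step 2.] Apply Lemma \ref{lem-round} to $P_{\hy}$ and return the permutation matrix $X$.
\end{description}}}
\bigskip

Define the linear map $\Delta_y(M)=\cT_yM-P_y^TMP_y$. A matrix $H\in\cS^n$ is a \emph{$D$-step matrix} if its entries lie in $[-1,1]$ and there is a map $\gamma:[n]\to[D]$ such that $H_{ij}$ depends only on $(\gamma(i),\gamma(j))$.

\begin{lem}\label{lem-cond}
The point $\hy$ produced by Step 1 has the following properties, where expectations refer to the random choices of the algorithm.
\begin{itemize}
\item[\rm(a)] $\E\,\cT_{\hy}=\cT_y$.
\item[\rm(b)] If $Z$ is $k$-admissible, then $\E\norm{\Delta_{\hy}(Z)}_F^2\le Cn^2\delta_k$.
\item[\rm(c)] If $H$ is a $D$-step matrix, then $\E\norm{\Delta_{\hy}(H)}_F^2\le2n^2(\log D)/k$.
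\end{itemize}
\end{lem}

\begin{proof}
Extend the sequence $S_r$ to $r=k$, independently of $t$. By \eqref{R2}, the sequence $y[S_r]_Q$ is a martingale whenever $|Q|\le2$. This proves (a).

For (b), put $c(u,v)=\hy_{u,v}-\hy_u\hy_v$. This vanishes if $\hy_v=0$, and we omit such $v$ from the sums below. Consider $\Phi(y)=n^{-1}\sum_uy_u^2\in[0,1]$. One further conditioning step replaces $\hy_u$ by $\hy_u+c(u,v)/\hy_v$ with probability $\hy_v/n$. By the martingale property, it increases $\Phi$ in expectation by $n^{-2}\sum_{u,v}c(u,v)^2/\hy_v$. Averaging over $t$ and telescoping, we get
\begin{equation}\label{eq-cov}
 \E\sum_{u,v}\frac{c(u,v)^2}{\hy_v}\le\frac{n^2}{k}.
\end{equation}
Let $\Lambda=\{u\mid\hy_u<k^{-1/2}\}$, and let $P_\Lambda$ be $P_{\hy}$ with its entries outside $\Lambda$ set to zero. Then $\norm{P_\Lambda}_F^2=\sum_{u\in\Lambda}\hy_u^2\le n/\sqrt k$, and
\[
 \Delta_{\hy}(Z)=\cT_{\hy}^\Lambda Z-P_\Lambda^TZP_{\hy}+M,\qquad
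 M_{lm}=\sum_{i:\,(i,l)\notin\Lambda}\ \sum_jZ_{ij}\,c\big((i,l),(j,m)\big).
\]
Proposition \ref{prop-light} gives $\norm{\cT_{\hy}^\Lambda Z}_F^2\le Cn^2\delta_k$. By \eqref{eq-adm},
\[
 \norm{P_\Lambda^TZP_{\hy}}_F^2\le\norm{P_\Lambda}_F^2\norm Z^2\le Cn^2/\sqrt k .
\]
Each column $l$ contains at most $\sqrt k$ assignments outside $\Lambda$, and $\sum_j\hy_{(j,m)}=1$. The Cauchy--Schwarz inequality thus gives
\[
 M_{lm}^2\le\sqrt k\,\sum_{i,j}\frac{c((i,l),(j,m))^2}{\hy_{(j,m)}} ,
\]
and \eqref{eq-cov} yields $\E\norm M_F^2\le n^2/\sqrt k$. This proves (b).

Part (c) is the entropy argument of \cite{RT}. For columns $l,m$, the numbers $\hy_{(i,l),(j,m)}$ are the joint law of two random rows $I_l,I_m$. The average over $l$ of the entropy of $\gamma(I_l)$ lies in $[0,\log D]$. A conditioning step chooses $m$ uniformly and reveals $I_m$. It lowers this average in expectation by $n^{-2}\sum_{l,m}\iota_{lm}$, where $\iota_{lm}$ is the mutual information of $\gamma(I_l)$ and $I_m$. Telescoping gives $\E\sum_{l,m}\iota_{lm}\le n^2(\log D)/k$. Pinsker's inequality gives $\Delta_{\hy}(H)_{lm}^2\le2\iota_{lm}$, and (c) follows.
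\end{proof}

To allow the entries of $A$ to have different means, put
\[
 \omega_D=\frac1n\min\big\{\norm{\E A-H}_F\mid H\text{ is a $D$-step matrix}\big\}.
\]
If the off-diagonal entries have a common mean, then $\omega_1\le n^{-1/2}$. Hence \eqref{eq-intro} is a special case of the following theorem.

\begin{thm}\label{thm-main}
There is an absolute constant $C$ for which the following holds. Suppose that $A$ satisfies Assumption \ref{as}, and let
\[
 \varepsilon_k=C\Big[\Big(\frac{\log k}k\Big)^{1/4}+\min_{1\le D\le n}\Big(\sqrt{\frac{\log D}k}+\omega_D\Big)\Big].
\]
With probability at least $1-e^{-\sqrt n}$ over $A$, for all $2\le k\le n^{1/3}$ and all $y\in\cF_{4k}$, the output $X$ of Algorithm CR satisfies
\begin{equation}\label{eq-orbit}
 \norm{\E_X X^TAX-\cT_yA}_F\le\varepsilon_k\,n .
\end{equation}
On the same event, for every $B\in\cS^n$ and every optimal solution $y$ of $({\rm P}_{4k})$,
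\begin{equation}\label{eq-gap}
 v_{4k}(A,B)\le v^*(A,B)\le\E_X\inprod{X^TAX}B\le v_{4k}(A,B)+\varepsilon_k\,n\norm B_F .
\end{equation}
\end{thm}

\begin{proof}
Let $Z=(A-\E A)/2$, and fix $A$ in the event of Lemma \ref{lem-adm}. Given $D$, write $A=2Z+H+H'$, where $H$ is a $D$-step matrix and $\norm{H'}_F=n\omega_D$. The expectations below are over the algorithm. By Lemma \ref{lem-round} and Lemma \ref{lem-cond}(a), the left side of \eqref{eq-orbit} is at most
\[
 Cn^{7/8}+\E\norm{\Delta_{\hy}(A)}_F\le Cn^{7/8}+2\,\E\norm{\Delta_{\hy}(Z)}_F+\E\norm{\Delta_{\hy}(H)}_F+2n\omega_D ,
\]
where we applied \eqref{eq-contr} to $H'$. Since $n^{-1/8}\le k^{-3/8}$, parts (b) and (c) of Lemma \ref{lem-cond} give \eqref{eq-orbit}. Taking the inner product with $B$ gives \eqref{eq-gap}.
\end{proof}

\begin{remark}\label{rem-solve}
For rational data, a feasible and nearly optimal point of $({\rm P}_{4k})$ can be found by the ellipsoid method \cite{GLS} in time polynomial in $n^k$, the input length and the number of digits required. Indeed, $\cF_{4k}$ is bounded and has an explicit rational point in its interior relative to the linear equations in \eqref{R1}--\eqref{R2}, namely $y_S=(n-|S|)!/n!$ on matchings. At this point the kernel of $Y^S$ is spanned by the assignments incompatible with $S$ and by the differences of indicator vectors of rows and columns. The linear equations force all these vectors into the kernel. Also, $\inprod{X^TAX}B-v_{4k}$ is nonnegative. By Markov's inequality, the best of $r$ runs of Algorithm CR is within twice the error in \eqref{eq-gap} with probability at least $1-2^{-r}$.
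\end{remark}

\begin{remark}
By \eqref{eq-contr}, the bound \eqref{eq-orbit} holds for any $\widetilde A$ in place of $A$ if $2\norm{\widetilde A-A}_F$ is added to its right side. So $A$ may also be perturbed adversarially. Truncation then covers independent entries with any fixed law of finite variance, such as the Gaussian law: for each $\varepsilon>0$, some fixed level has gap at most $\varepsilon n\norm B_F$ for all $B$, with probability tending to one.
\end{remark}

\section{Applications and Lower Bounds}\label{sec-app}

In this section, ``with high probability'' means with probability tending to one as $n\to\infty$, all other parameters being fixed.

\subsection{Graph Edit Distance and Graph Matching}

The edit distance of two graphs on $n$ vertices is the least number of edge insertions and deletions that make them isomorphic. Babai, Erd\H{o}s and Selkow \cite{BES} showed that almost every graph can be tested for isomorphism against every other graph in polynomial time. We obtain an approximate counterpart.

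\begin{cor}\label{cor-edit}
Fix $\varepsilon\in(0,1/2)$ and $p\in(0,1)$. There is a randomized algorithm with running time $n^{O(\varepsilon^{-4}\log(1/\varepsilon))}$ such that, with high probability over $G\sim G(n,p)$, the following holds for every graph $G'$ on $n$ vertices. With probability at least $1-2^{-n}$, the algorithm returns a vertex bijection and a lower bound on the edit distance of $G$ and $G'$ that is within $\varepsilon n^2$ of the cost of this bijection.
\end{cor}

\begin{proof}
Let $A$ and $B$ be the $\pm1$ adjacency matrices, with zero diagonal. The cost of $X$ is $\frac14\big(n(n-1)+\inprod{X^TAX}{-B}\big)$. Apply \eqref{eq-gap} to $(A,-B)$ with $D=1$, and use Remark \ref{rem-solve}.
\end{proof}

The same argument covers stochastic block models with a fixed number $D$ of classes, because $\omega_D\le n^{-1/2}$ given the classes. The algorithm does not need to know the classes.

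Next, let $A$ have independent unbiased signs above the diagonal, and let $\pi^*$ be an unknown permutation. Define the symmetric matrix $B^0$ with zero diagonal by $B^0_{\pi^*(i)\pi^*(j)}=A_{ij}\xi_{ij}$ for $i<j$. Here the $\xi_{ij}$ are independent signs of mean $\rho\in(0,1]$, independent of $A$. An adversary who sees all of these flips at most $f\binom n2$ symmetric pairs of entries of $B^0$ and produces $B$.

\begin{cor}
Fix $\rho$, $f$ and $\varepsilon\in(0,1/2)$. Given $A$ and $B$, one can compute in time $n^{O(\varepsilon^{-4}\log(1/\varepsilon))}$ a permutation that agrees with $\pi^*$ on $\alpha n$ indices, where with high probability
\[
 \alpha^2\ge1-\frac{4f+\varepsilon}{\rho}.
\]
\end{cor}

\begin{proof}
If $\pi$ agrees with $\pi^*$ on $\alpha n$ indices, then $\sum_{i,j}A_{ij}B^0_{\pi(i)\pi(j)}$ has mean $\rho\alpha^2n^2+O(n)$. Each of the independent signs affects this sum by $O(1)$. By the bounded differences inequality and a union bound, with high probability the sum is within $O(n^{3/2}\sqrt{\log n})$ of its mean for all $\pi$. Replacing $B^0$ by $B$ changes it by at most $2fn^2$. Theorem \ref{thm-main}, applied to $(A,-B)$, yields a permutation whose sum for $B$ is at least that of $\pi^*$ minus $\varepsilon n^2/2$. For this permutation, $\rho\alpha^2\ge\rho-4f-\varepsilon/2-o(1)$.
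\end{proof}

\subsection{Lower Bounds}

The last theorem shows that the level in Theorem \ref{thm-main} must grow as a power of the inverse accuracy, and that \eqref{R3} cannot be omitted. The product form of the feasible points is modelled on the construction for stable sets in \cite{FK}.

\begin{thm}\label{thm-lower}
Let $A$ and $B$ be independent. Suppose that each satisfies Assumption \ref{as}, with entries drawn from a fixed law of positive variance. There is $c>0$, depending only on the two laws, such that for every fixed $k\ge0$, with high probability,
\[
 {\rm(a)}\quad v^*-v_k\ge\frac{c\,n^2}{(k+2)^3},\qquad\qquad{\rm(b)}\quad v^*-v_k^{\rm LP}\ge c\,n^2 .
\]
\end{thm}

\begin{proof}
Adding a constant to the off-diagonal entries of $A$ or $B$ shifts $v^*$, $v_k$ and $v_k^{\rm LP}$ by the same amount. After rescaling, we may therefore assume that the entries are centered and lie in $[-1,1]$, with variances $\sigma_A^2$ and $\sigma_B^2$. Hoeffding's inequality and a union bound give $v^*\ge-Cn^{3/2}\sqrt{\log n}$ with high probability. Changing one symmetric pair of entries changes $v_k$ and $v_k^{\rm LP}$ by at most $4$, so both are within $o(n^2)$ of their means with high probability. It suffices to bound these means from above.

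\emph{Construction.} Take disjoint sets $I,J\subseteq[n]$ of size $h=\lfloor n/2\rfloor$, and regard $I\times J$ as the edge set of a bipartite graph. Let $x$ be the incidence vector of a matching in this graph, and put $d_r=\sum_{u\ni r}x_u$. Define $X(x)\in\Pi$ by
\[
 X_{il}=X_{li}=x_{(i,l)}\quad\text{for }(i,l)\in I\times J,\qquad X_{rr}=1-d_r\quad\text{for }r\in[n],
\]
with all other entries zero. Fix $\tau,\theta\in(0,1/2]$ and let $\lambda=\theta/h$. For edges $u=(i,l)$ and $v=(j,m)$, put $K(u,v)=1-\tau A_{ij}B_{lm}$ if they are disjoint, and $K(u,v)=0$ otherwise. The monomials $x_S=\prod_{u\in S}x_u$, with $S$ a matching, form a basis of the real functions on matchings. Define a linear functional $L$ and a vector $y$ by
\[
 L(x_S)=\lambda^{|S|}\prod_{\{u,v\}\subseteq S,\ u\ne v}K(u,v),\qquad y_Q=L\Big(\prod_{(i,l)\in Q}X_{il}(x)\Big).
\]
The linear equations in \eqref{R1}--\eqref{R2} hold because $X(x)$ is always a permutation matrix.

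The vector $y$ depends only on the blocks $A_{II}$ and $B_{JJ}$. Given these blocks, every term of $\inprod{\cT_yA}B$ that involves another entry has mean zero. The conditional mean of the objective is thus
\begin{equation}\label{eq-val}
 \lambda^2\sum_{i,j\in I}\sum_{l,m\in J}A_{ij}B_{lm}(1-\tau A_{ij}B_{lm})=-\big(\tau\theta^2\sigma_A^2\sigma_B^2+o(1)\big)h^2
\end{equation}
with high probability. Since $|v_k|,|v_k^{\rm LP}|\le n^2$, it is enough to prove that $y$ is feasible with high probability. We do so for $\tau$ and $\theta$ of order $1/(k+2)$ in case (a), and for $\tau=\theta=1/2$ in case (b).

A nonzero product of at most $k+2$ entries of $X(x)$ has the form
\begin{equation}\label{eq-ie}
 \varphi=x_S\prod_{r\in R}(1-d_r)=\sum_{S'}(-1)^{|S'|}x_{S\cup S'} .
\end{equation}
Here $R\subseteq I\cup J$ contains no vertex of $S$, and $|S|+|R|\le k+2$. The sum runs over the sets $S'$ of edges meeting $R$ for which $S\cup S'$ is a matching. For a matching $T$, put $w_T(v)=\prod_{u\in T}K(u,v)$, so that $L(x_Tx_v)=\lambda w_T(v)L(x_T)$ for $v\notin T$.

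\emph{Feasibility in case} (a). We show that $L(\varphi g^2)\ge0$ for every affine function $g=g_0+\sum_vg_vx_v$. This gives \eqref{R3}, and the choice $g=1$ gives $y\ge0$. We may assume that $g_v=0$ if $v\in S$ or $v$ meets $R$, because in these cases $\varphi x_v$ equals $\varphi$ or $0$.

Write $K=\one\one^T+N$. By the first step of the proof of Lemma \ref{lem-adm}, with high probability
\[
 \norm N\le2h+\norm{A_{II}}\norm{B_{JJ}}\le\kappa h
\]
for an absolute constant $\kappa\ge1$. Choose $\tau=1/(k+2)$ and $\theta=1/(8e\kappa^2(k+2))$. For each $T=S\cup S'$ in \eqref{eq-ie} we then have $0\le w_T\le e$. Put
\[
 b_T=(w_T(v)g_v)_v,\qquad \mu_T=g_0+\lambda\one^Tb_T,\qquad \nu_T=\lambda\sum_vw_T(v)g_v^2 .
\]
As $g_v=0$ on $T$ and $K$ has zero diagonal,
\[
 L(x_Tg^2)=L(x_T)\big(\mu_T^2+\nu_T+\lambda^2\inprod{b_T}{Nb_T}\big).
\]
Since $\norm{b_T}^2\le e\nu_T/\lambda$, the last term is at most $e\kappa\theta\nu_T\le\nu_T/2$ in absolute value. Hence
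\begin{equation}\label{eq-two}
 L(x_T)\big(\mu_T^2+\tfrac12\nu_T\big)\le L(x_Tg^2)\le L(x_T)\big(\mu_T^2+\tfrac32\nu_T\big).
\end{equation}
Let $r\in R$ be a vertex not covered by $T$, and let $u$ range over the at most $h$ edges at $r$ that are disjoint from $T$. We have
\[
 L(x_{T\cup\{u\}})\le e\lambda L(x_T),\qquad \mu_{T\cup\{u\}}=\mu_T+\lambda(Nb_T)_u,\qquad \nu_{T\cup\{u\}}\le2\nu_T .
\]
Using both sides of \eqref{eq-two}, we obtain
\[
 \sum_uL(x_{T\cup\{u\}}g^2)\le e\theta L(x_T)\big(2\mu_T^2+(2e\kappa^2\theta+3)\nu_T\big)\le8e\theta\,L(x_Tg^2).
\]
Let $a_t=\sum_{|S'|=t}L(x_{S\cup S'}g^2)\ge0$. Every $S'$ of size $t+1$ arises from one of size $t$ by adding an edge at an uncovered vertex of $R$. Hence $a_{t+1}\le8e\theta|R|\,a_t\le a_t$, and $L(\varphi g^2)=\sum_t(-1)^ta_t\ge0$. Together with \eqref{eq-val}, this proves (a).

\emph{Feasibility in case} (b). Let $\tau=\theta=1/2$. We only need $L(\varphi)\ge0$. Fix a matching $T$ with $|T|\le k+2$ and a vertex $i\in I$ not covered by it. Given $A$, the variables $w_T((i,l))$, for uncovered $l\in J$, are independent, have mean one, and are bounded by $2^{k+2}$. The same holds with the roles of $(I,A)$ and $(J,B)$ exchanged. By Hoeffding's inequality and a union bound, with high probability
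\begin{equation}\label{eq-deg}
 \lambda\sum_{u\ni r}w_T(u)=\theta+o(1)
\end{equation}
uniformly over all such $T$ and all uncovered $r\in I\cup J$.

In \eqref{eq-ie}, there are $O(h^{t-1})$ sets $S'$ of size $t$ that contain an edge with both ends in $R$. Together, all sets with such an edge contribute $O(1/h)L(x_S)$, with constants depending on $k$. Group the other sets $S'$ by the subset $R'\subseteq R$ that they cover. Adding one edge at a time and using \eqref{eq-deg}, we see that the group of $R'$ contributes $((-\theta)^{|R'|}+o(1))L(x_S)$. Therefore
\[
 L(\varphi)=\big((1-\theta)^{|R|}+o(1)\big)L(x_S)>0,
\]
uniformly in $S$ and $R$. The constant in \eqref{eq-val} is now independent of $k$, which proves (b).
\end{proof}

\end{document}
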